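\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\j}{\mathbf{j}}
\renewcommand{\L}{\mathbf{L}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\BS}{\mathbf{BS}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Large-aspect-ratio stellarators with zero Laplace force\\ in a uniform vertical field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
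The Laplace force on stellarator coils grows as the square of the field, and by the virial theorem it cannot vanish on an isolated winding. We prove that, in the current-sheet model and at large aspect ratio, it can vanish identically once a weak \emph{uniform} vertical field is applied. For every sufficiently large number $N$ of field periods and every $\iota$ with $0<|\iota|\le cN$, we construct an analytic, non-axisymmetric winding surface, close to a circular torus of aspect ratio $R\approx 2.2N$, together with a nowhere vanishing surface-current whose Laplace force is zero at every point. The vacuum field inside has rotational transform $\iota$ on the winding surface. Nested flux surfaces fill all but an arbitrarily small fraction of the volume; $c>0$ and the threshold on $N$ depend on that fraction. The vertical field is about $(\log R)/(2R)$ times the confining field. The same construction gives finite-energy toroidal vortex sheets of the Euler equations that translate rigidly and have no continuous symmetry.
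\end{abstract}

\section{Introduction}

A stellarator obtains its rotational transform from the three-dimensional shape of its coils. Raising the field makes the device smaller, but the load on the coils increases quadratically and becomes one of the main limits of the design.

In the standard model the coils are replaced by a current-sheet on a Coil Winding Surface (CWS) \cite{Merkel,Regcoil}. Robin and Volpe \cite{RV} gave a rigorous meaning to the Laplace force on such a sheet and added it to the cost function. On a fixed CWS they lowered the peak force by up to 40\%, and they suggested that varying the CWS would lower it further. Forces have since been included in other optimization codes \cite{Fu,Hurwitz}, and the shape of the CWS has been optimized for other costs \cite{PRS}. Behind these works lies the question of how far the reduction can go. In particular, can the force on the winding of a stellarator be zero?

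Force-free windings are an old goal of magnet design \cite{Furth,Miura}, and they inspired reduced-force heliotrons \cite{Sagara}. In such heliotrons the cancellation is partial. The virial theorem shows that exact cancellation requires an external field. Shafranov \cite{Shafranov} found, by an expansion at large aspect ratio, that a uniform field can hold an axisymmetric current-sheet in equilibrium. However, the vacuum field inside that sheet has no rotational transform.

Several exact results are known without symmetry. Bruno and Laurence \cite{BL} built equilibria with current-sheets inside a fixed wall. The closest result to ours is due to Enciso, Luque and Peralta-Salas \cite{ELP}, whose free-boundary equilibria balance the magnetic pressure across a non-symmetric torus. That torus is held by a second, tailored current-sheet on an enclosing torus, which then carries the load. Explicit non-symmetric equilibria, vacuum fields and force-free fields with nested surfaces were found recently \cite{Landreman26,Sengupta1,Lopez,Sengupta2}. They concern the field inside a solid torus, not the force balance of the currents producing it. In fluid mechanics, steady toroidal vortex sheets were constructed by Meyer and Seis \cite{MS} under axisymmetry.

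In this article we prove that exactly force-free stellarator windings exist at large aspect ratio, with no external ingredient other than a weak uniform field. The rotational transform at the boundary can be given any non-zero value, provided that the number of field periods is large enough. The rest of the field is not prescribed: it is part of the solution. To our knowledge, no force-free toroidal current-sheet without continuous symmetry was previously known to exist in a uniform field.

The solutions come from a spontaneous loss of axisymmetry. A force-free cylinder has a marginal kink mode, known from the linear theory of the sharp-boundary pinch \cite{KS,Tayler}. Helical states branching from such modes were studied in straight geometry in \cite{Friedrichs,Yeh}, and related states are seen in tokamak computations \cite{Cooper}. On a torus, the branches issuing from the axisymmetric ring are mirror-symmetric and have no rotational transform. We therefore need a secondary bifurcation, of the kind produced by the splitting of a double eigenvalue \cite{BKR}. Flux surfaces are then obtained from KAM theory, as was done for prescribed thin tubes in \cite{EP}.

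Section~\ref{sec:main} formulates the problem, states the theorem and proves it. Section~\ref{sec:cons} gives two consequences, for magnets and for vortex rings. The proof uses the signs of three explicit constants, which are evaluated from Bessel series in Section~\ref{sec:num}.

\section{Force-free winding surfaces}\label{sec:main}

\subsection{Zero Laplace force as a free-boundary problem}

Let $S$ be a torus of class $C^3$ with outward unit normal $\n$, and let $\j$ be a divergence-free surface-current of class $C^1$ on $S$. We set the permeability to one and add a uniform vertical field $B_v\e_3$. The total field is
\[
\B=\BS(\j)+B_v\e_3,\qquad \BS(\j)(\y)=\frac1{4\pi}\int_S\j(\x)\times\frac{\y-\x}{|\y-\x|^3}\,dS(\x).
\]
We write $\B_-$ for the field inside $S$ and $\B_+$ for the field outside. As in \cite{RV}, the Laplace force per unit surface is computed from the mean of the two one-sided limits:
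\[
\F=\tfrac12\,\j\times(\B_++\B_-)=\L(\j)+B_v\,\j\times\e_3 ,
\]
where $\L(\j)$ is the self-force. This is the resultant across the thickness of the sheet; stresses internal to the sheet are not part of the model. The normal component $B_n$ is continuous and $\j=\n\times(\B_+-\B_-)$, so
\begin{equation}\label{eq:F}
\F=B_n(\B_+-\B_-)-\tfrac12\big(|\B_+|^2-|\B_-|^2\big)\n .
\end{equation}
Equivalently, in the sense of distributions on $\R^3$,
\begin{equation}\label{eq:stress}
\dive\big(\B\otimes\B-\tfrac12|\B|^2\,\mathrm{Id}\big)=\F\,dS .
\end{equation}

\begin{remark}
Writing Eq.~\ref{eq:stress} for the self-field and testing it against $\x$ gives the virial identity
\begin{equation}\label{eq:virial}
\frac12\int_{\R^3}|\BS(\j)|^2=\int_S\x\cdot\L(\j)\,dS .
\end{equation}
Hence $\F\equiv0$ with $\j\not\equiv0$ is impossible if $B_v=0$.
\end{remark}

\begin{lemma}\label{lem:fb}
Let $\B_\mp$ be curl-free and divergence-free fields inside and outside $S$, of class $C^1$ up to $S$, with $\B_+-B_v\e_3\in L^2$. Suppose that
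\begin{equation}\label{eq:fb}
\B_-\cdot\n=\B_+\cdot\n=0,\qquad |\B_-|=|\B_+|\qquad\text{on }S .
\end{equation}
Then $\j=\n\times(\B_+-\B_-)$ is divergence-free, the field equals $\BS(\j)+B_v\e_3$, and $\F\equiv0$.
\end{lemma}
\begin{proof}
The piecewise defined field $\B$ satisfies $\dive\B=0$ and $\curl\B=\j\,dS$ in $\R^3$. Thus $\j$ is divergence-free, and $\B-B_v\e_3-\BS(\j)$ is harmonic and square-integrable, hence zero. Eq.~\ref{eq:F} gives $\F=0$.
\end{proof}

Eq.~\ref{eq:fb} is overdetermined, so it is a condition on the shape of $S$. For it to describe a stellarator, three points have to be settled:
\begin{enumerate}
\item Does it have non-axisymmetric solutions, although the applied field is axisymmetric?
\item Can $\B_-$ have rotational transform and flux surfaces?
\item Can $B_v$ be small compared with $|\B_-|$?
\end{enumerate}

\subsection{Notations}\label{subsec:not}

\begin{itemize}
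\item For an integer $m\ge0$ and $q>0$, in terms of the modified Bessel functions,
\begin{equation}\label{eq:D}
\rho_m(q)=\frac{qI_m'(q)}{I_m(q)},\quad \kappa_m(q)=-\frac{qK_m'(q)}{K_m(q)},\quad
D(m,q)=\frac{q^2}{\rho_m(q)}+\frac{m^2}{\kappa_m(q)}-1 .
\end{equation}
We set $\rho_m(0)=\kappa_m(0)=m$ and $D(m,0)=m-1$, and extend these functions evenly in $m$ and in $q$.

\item $k$ is the unique zero of $D(1,\cdot)$ in $(0.454,0.4542)$. Its existence and uniqueness are checked in Sec.~\ref{sec:num}, along with $c_2:=k\,\partial_qD(1,k)>0$. We put
\[
\lambda=k^2,\qquad \alpha=1/\rho_1(k),\qquad\beta=1/\kappa_1(k),\qquad\text{so that}\quad\lambda\alpha+\beta=1 .
\]

\item $N$ is the number of field periods, $\ell=2\pi/k$ the length of a period and $R=N/k$ the major radius. Coordinates $(x,y,z)$ are defined by
\[
\x=(R+x)\big(\cos(z/R)\,\e_1-\sin(z/R)\,\e_2\big)+y\,\e_3 ,
\]
and $(x,y)=(r\cos\theta,r\sin\theta)$. The unit vectors $(\e_r,\e_\theta,\e_z)$ form a right-handed frame, and the Euclidean metric is
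\[
\mathfrak g_N=dx^2+dy^2+(1+x/R)^2dz^2 .
\]
All functions are $\ell$-periodic in $z$. We allow $N=\infty$, which is the straight periodic cylinder.

\item $\T=(\R/2\pi\mathbb Z)\times(\R/\ell\mathbb Z)$, and $\langle\cdot\rangle$ is the average over $(\theta,z)\in\T$. For a function $h$ on $\T$, $S_h$ is the surface $r=e^{h(\theta,z)}$. It is \emph{stellarator-symmetric} if $h(-\theta,-z)=h(\theta,z)$. The functions of $H^a(\T)$ with this property form the space $H^a_e$.

\item If the field lines of $\B_-$ on $S_h$ are graphs $\theta=\theta(z)$, the rotational transform on $S_h$ is $\lim_{z\to\infty}R\,\theta(z)/z$.

\item $\gamma_N$ is the magnetic field, seen as a 1-form, of the wire $r=0$ carrying the current $2\pi$ along $\e_z$. In particular $\gamma_\infty=d\theta$. By dominated convergence in the Biot-Savart integral, $\gamma_N\to d\theta$ with all derivatives on compact subsets of $\{r>0\}$.
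\end{itemize}

\subsection{Theorem: existence of force-free stellarators}

\begin{theorem}\label{th:main}
For every $\eta\in(0,1/2)$ there exist $N_0$ and $c>0$ with the following property. Let $N\ge N_0$, $R=N/k$ and $0<|\iota|\le cN$. Then there are a real-analytic torus $S=S_h$ with $|h|_{C^2}\le\eta$, a real-analytic, divergence-free and nowhere vanishing current $\j$ on $S$, and a constant $B_v$, such that $\B=\BS(\j)+B_v\e_3$ satisfies:
\begin{enumerate}
\item[(i)] The Laplace force $\F$ is zero at every point of $S$.
\item[(ii)] $S$ is stellarator-symmetric and invariant under the rotation by $2\pi/N$ about the vertical axis. It has no continuous Euclidean symmetry.
\item[(iii)] The vacuum field $\B_-$ obeys $\big||\B_-|-1\big|\le\eta$, is tangent to $S$, and has rotational transform $\iota$ on $S$.
\item[(iv)] Nested invariant tori of $\B_-$ fill a fraction at least $1-\eta$ of the volume enclosed by $S$.
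\item[(v)] $(1-\eta)\dfrac{\log R}{2R}\le B_v\le(1+\eta)\dfrac{\log R}{2R}$.
\end{enumerate}
Moreover, for each $N\ge N_0$ and a dense set of $\iota\in[-cN,cN]$, the solution can be chosen so that every line of $\j$ is closed.
\end{theorem}

The proof has two parts. In Secs.~\ref{subsec:gen}--\ref{subsec:branch} we reduce Eq.~\ref{eq:fb} to two scalar equations and find a branch of solutions. In Secs.~\ref{subsec:iota}--\ref{subsec:end} we establish the properties of these solutions.

\subsubsection{Proof: the pressure jump and its straight limit}\label{subsec:gen}

For a given $h$, the tangency conditions and the two net currents determine $\B_\pm$. What remains of Eq.~\ref{eq:fb} is one equation for $h$. We first show that this equation converges, as $N\to\infty$, to that of the cylinder. No rate of convergence will be needed.

Fix an integer $\sigma\ge8$, to be chosen in Sec.~\ref{subsec:kam}. Let $U_-=\{r<1\}$, $U_+=\{r>1\}$ and $U'_\pm=U_\pm\cap\{r<2\}$. Choose $\chi\in C_c^\infty((1/2,2))$ with $\chi(1)=1$. For small $h\in H^{\sigma+1/2}(\T)$ set
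\[
\tilde h=\chi(r)\exp\Big(-|r-1|\sqrt{-\partial_\theta^2-\partial_z^2}\Big)h,\qquad
\Psi_h(r,\theta,z)=(re^{\tilde h},\theta,z).
\]
Then $\tilde h\in H^{\sigma+1}(U'_\pm)$, and $\Psi_h$ maps $U_\mp$ diffeomorphically onto the inside and the outside of $S_h$. Let $\mathfrak g=\Psi_h^*\mathfrak g_N$ and $A_{N,h}=\sqrt{\det\mathfrak g}\,\mathfrak g^{-1}$. In this subsection, matrices, gradients and divergences are taken in the coordinates $(x,y,z)$, and 1-forms are identified with their components.

The space $H^\sigma(U'_\pm)$ is an algebra. Hence $h\mapsto\mathfrak g^{-1}$ and $h\mapsto A_{N,h}$ extend to bounded holomorphic maps from a fixed complex ball of $H^{\sigma+1/2}$ into $H^\sigma(U'_\pm)$, and they converge uniformly on that ball as $N\to\infty$.

\begin{lemma}\label{lem:neumann}
Let $G\in H^\sigma(U_\pm)$ be a vector field vanishing for $r\ge2$, and let $G_0\in H^{\sigma-1/2}(\T)$ have zero mean. For $N$ large or infinite, the problem
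\[
\dive(A_{N,0}\nabla v+G)=0\ \text{ in }U_\pm,\qquad (A_{N,0}\nabla v+G)\cdot\e_r=G_0\ \text{ on }r=1
\]
has a solution with finite energy $\int A_{N,0}\nabla v\cdot\nabla v$ over one period, unique up to a constant. This energy is at most $C(|G|_{L^2}^2+|G_0|_{L^2}^2)$, with $C$ independent of $N$. The operators $\mathcal T_N:(G,G_0)\mapsto\nabla v|_{U'_\pm}\in H^\sigma(U'_\pm)$ are bounded and converge in norm to $\mathcal T_\infty$.
\end{lemma}
\begin{proof}
For finite $N$ the exterior problem is posed in $\R^3$, vertical axis included. Existence and the energy bound follow from the Lax-Milgram theorem on finite-energy functions modulo constants, using the Poincar\'e and trace inequalities on $U'_\pm$. Uniqueness is classical, except perhaps on $U_+$ for $N=\infty$. In that case, expand a solution of the homogeneous problem in Fourier series on $\T$. Finite energy forces the zero mode to be constant, and the other modes to be multiples of $K_m(|q|r)$ or $r^{-|m|}$. These have non-zero derivative at $r=1$, so they are absent. Local elliptic estimates give a bound on $\mathcal T_N$ that is uniform in $N$.

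To prove convergence, take a bounded sequence of data indexed by $N$. Let $v_N$ and $v_N'$ be the corresponding solutions for $N$ and for $\infty$, with zero mean on $U'_\pm$. Any subsequence has a further subsequence along which the data converge weakly, and $v_N$, $v_N'$ converge weakly in $H^1$ and strongly in $L^2$ on bounded sets. Both limits are finite-energy solutions of the same problem for $N=\infty$, so they coincide. Thus $v_N-v_N'\to0$ in $L^2$ on bounded sets.

The difference $v_N-v'_N$ solves the equations of the lemma with data $\big((A_{N,0}-\mathrm{Id})\nabla v'_N,0\big)$, which tend to zero in $H^\sigma(U_\pm\cap\{r<3\})$. The local elliptic estimates then give $v_N-v_N'\to0$ in $H^{\sigma+1}(U'_\pm)$.
\end{proof}

We look for the pulled-back fields as closed 1-forms $\omega_\pm=\omega_\pm^0+dv_\pm$, with
\[
\omega^0_-=dz,\qquad\omega^0_+=\gamma_N+b\,dy ,
\]
where $b$ is a parameter and $v_\pm$ has finite energy. They must satisfy $\dive(A_{N,h}\omega_\pm)=0$ in $U_\pm$ and $A_{N,h}\omega_\pm\cdot\e_r=0$ on $r=1$. The fields $A_{N,0}\omega_\pm^0$ are divergence-free and have no net flux through $r=1$. The conditions are therefore equivalent to
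\[
\nabla v_\pm|_{U'_\pm}=\mathcal T_N\big((A_{N,h}-A_{N,0})(\omega^0_\pm+\nabla v_\pm),\,-A_{N,0}\omega^0_\pm\cdot\e_r\big).
\]
For small $h$ this is solved by a Neumann series. By Lemma~\ref{lem:neumann}, $\omega_\pm\in H^\sigma(U'_\pm)$ is holomorphic in $(h,b)$ on a fixed ball and converges uniformly there as $N\to\infty$.

We introduce one more parameter $\tau$, which sets the ratio of the two net currents. Let $\B_-$ and $\B_+$ be the fields whose pull-backs by $\Psi_h$ are $\omega_-$ and $e^\tau\omega_+$, and let $B_v=e^\tau b$. For real parameters and finite $N$, all the hypotheses of Lemma~\ref{lem:fb} hold if and only if the weighted pressure jump
\begin{equation}\label{eq:P}
\cP_N(h,b,\tau)=e^{2h}\big(|\omega_-|_{\mathfrak g}^2-e^{2\tau}|\omega_+|_{\mathfrak g}^2\big)\big|_{r=1}
\end{equation}
vanishes. Each norm is taken with the metric of its own side.

The isometry $(y,z)\mapsto(-y,-z)$ changes the sign of both $\omega_\pm^0$, so $\cP_N$ preserves stellarator symmetry. We have thus obtained bounded holomorphic maps $\cP_N$ from a fixed ball of $H_e^{\sigma+1/2}\times\mathbb C^2$ into $H_e^{\sigma-1/2}$, converging uniformly to $\cP_\infty$.

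\subsubsection{Proof: linearization at the cylinder}

For $N=\infty$, $b=0$ and $h\equiv\tau$, the fields are $\B_-=\e_z$ and $\B_+=e^\tau\e_\theta/r$. Hence $\cP_\infty(\tau,0,\tau)=0$.

Take $\tau=0$ and perturb $h$ by $\cos\psi$, where $\psi=m\theta+qz$ and $q\in k\mathbb Z$. Write $\B_-=\nabla(z+u)$ and $\B_+=\nabla(\theta+v)$. To first order, the tangency conditions are $u_r=h_z$ and $v_r=h_\theta$ on $r=1$. For $(m,q)\neq(0,0)$, the harmonic solutions have boundary values
\[
u=-\frac{q}{\rho_m(q)}\sin\psi,\qquad v=\frac{m}{\kappa_m(q)}\sin\psi ,
\]
and for $(m,q)=(0,0)$ they vanish. The pressure jump is $2(u_z-v_\theta+h)=-2D(m,q)\cos\psi$. Rescaling the radius, we get
\begin{equation}\label{eq:lin}
\partial_h\cP_\infty(\tau,0,\tau)\cos\psi=-2e^{2\tau}D(m,qe^\tau)\cos\psi .
\end{equation}
For $h=0$ we also have $\omega_+=d\theta+b\,d\big((r+r^{-1})\sin\theta\big)$, so that
\begin{equation}\label{eq:linb}
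\partial_b\cP_\infty(0,0,0)=-4\cos\theta .
\end{equation}

\begin{lemma}\label{lem:symbol}
There is $C>0$ such that $|D(m,nk)|\ge(1+|m|+|n|)/C$ for all $(m,n)\in\mathbb Z^2$ other than $(\pm1,0)$ and $(\pm1,\pm1)$. At these six points $D(m,nk)=0$.
\end{lemma}
\begin{proof}
The last assertion follows from the definitions. Let $m,q\ge0$. In the variable $s=\log r$, Dirichlet's principle gives
\begin{equation}\label{eq:dirichlet}
\rho_m(q)=\min_{f(0)=1}\int_{-\infty}^0\big(f'^2+(m^2+q^2e^{2s})f^2\big)ds ,
\end{equation}
and the same formula on $(0,\infty)$ gives $\kappa_m(q)$. The trial functions $e^{s\sqrt{m^2+q^2}}$ and $1$ show that $\rho_m\le\sqrt{m^2+q^2}$ and $\rho_0\le q^2/2$. For $m\ge1$ we have $\kappa_m=m+qK_{m-1}/K_m\le m+q$. Therefore
\begin{align*}
D(0,q)&\ge\max(q,2)-1&&\text{for }q>0,\\
D(1,q)&\ge q\Big(\frac q{\sqrt{1+q^2}}-\frac1{1+q}\Big)\ge\frac q{10}&&\text{for }q\ge0.9,\\
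D(m,q)&\ge\frac{m^2+q^2}{m+q}-1\ge\sqrt{\frac{m^2+q^2}2}-1&&\text{for }m\ge2 .
\end{align*}
Since $2k>0.9$ and $D(0,0)=-1$, the lemma follows.
\end{proof}

The linearized operator is thus elliptic of order one, and there are no small divisors. The reason is that $\B_+$ and $\B_-$ are not parallel on the sheet.

\subsubsection{Proof: reduction to two amplitudes}\label{subsec:LS}

By Lemma~\ref{lem:symbol}, the kernel of $\partial_h\cP_\infty(0,0,0)$ in $H_e^{\sigma+1/2}$ is spanned by the translation $\cos\theta$ and by
\[
\phi_1=\cos\theta\cos kz,\qquad\phi_2=\sin\theta\sin kz .
\]
These two modes bend the tube horizontally and vertically. Let $\mathcal W\subset H_e^{\sigma+1/2}$ be the $L^2$-orthogonal complement of the three functions. Let $\Pi$ be the orthogonal projection of $H_e^{\sigma-1/2}$ that removes $\phi_1$ and $\phi_2$ only. We write
\[
h=X\phi_1+Y\phi_2+w,\qquad w\in\mathcal W .
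\]

By Eqs.~\ref{eq:lin}--\ref{eq:linb} and Lemma~\ref{lem:symbol}, the derivative of $\Pi\cP_\infty$ with respect to $(w,b)$ at the origin is an isomorphism onto the range of $\Pi$. By Cauchy's estimates, $\cP_N\to\cP_\infty$ in $C^1$ on a smaller ball. The contraction that proves the implicit function theorem therefore works uniformly for large $N$. It gives a unique small solution
\[
(w,b)=(w_N,b_N)(X,Y,\tau)\quad\text{of}\quad\Pi\cP_N=0 .
\]
This solution is holomorphic on a fixed polydisc, real for real arguments, and converges uniformly as $N\to\infty$.

The reflections $z\mapsto-z$ and $z\mapsto\ell/2-z$ are isometries of $\mathfrak g_N$. They fix $\omega_+^0$, reverse $\omega_-^0$, and preserve $H_e^{\sigma+1/2}$ and $\mathcal W$. They act on the amplitudes by $Y\mapsto-Y$ and $X\mapsto-X$ respectively. By uniqueness, $(w_N,b_N)$ is equivariant under both. The two remaining equations thus have the form
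\begin{equation}\label{eq:reduced}
\langle\cP_N\phi_1\rangle=X\,P_N(\Sigma,\Delta,\tau)=0,\qquad
\langle\cP_N\phi_2\rangle=Y\,Q_N(\Sigma,\Delta,\tau)=0,
\end{equation}
where $\Sigma=X^2+Y^2$ and $\Delta=X^2-Y^2$. The functions $P_N,Q_N$ are holomorphic on a fixed neighborhood of the origin and converge uniformly to $P_\infty,Q_\infty$.

For $N=\infty$ there is one more isometry, $(\theta,z)\mapsto(\theta+\pi,z+\ell/2)$. It fixes $\phi_1,\phi_2,dz,d\theta$, preserves $\mathcal W$ and reverses $dy$. Uniqueness gives $b_\infty\equiv0$. Moreover $w_\infty(0,0,\tau)=\tau$ and $\langle\phi_i^2\rangle=1/4$, so Eq.~\ref{eq:lin} yields
\begin{equation}\label{eq:tau}
P_\infty(0,0,\tau)=Q_\infty(0,0,\tau)=-\tfrac12e^{2\tau}D(1,ke^\tau)=-\tfrac12c_2\tau+O(\tau^2).
\end{equation}
It remains to find the derivatives of $P_\infty$ and $Q_\infty$ in $\Sigma$ and $\Delta$.

\subsubsection{Proof: the magnetic energy to fourth order}\label{subsec:quartic}

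In this subsection $N=\infty$ and $b=\tau=0$. We work in the physical domain, with $s=\log r$ and $\cQ(u)=u_s^2+u_\theta^2+e^{2s}u_z^2$. Up to a factor and an infinite constant, the energy of the fields $\nabla(z+u)$ in $\{s<h\}$ and $\nabla(\theta+v)$ in $\{s>h\}$ is
\[
\cL(h,u,v)=\Big\langle\frac{e^{2h}-1}2-h+\int_{-\infty}^h\big(\cQ(u)+2e^{2s}u_z\big)ds+\int_h^\infty\cQ(v)\,ds+2\int_h^1v_\theta\,ds\Big\rangle .
\]
For fixed $h$ it is minimized by the potentials $(u_h,v_h)$ of $\B_\mp$. Call the minimum $E(h)$. The excess $\cL(h,u,v)-E(h)$ is the Dirichlet energy of $(u-u_h,v-v_h)$.

When $u$ and $v$ are harmonic, the first variation of $\cL$ is
\begin{equation}\label{eq:var}
\big\langle W\dot h+2J_-\dot u-2J_+\dot v\big\rangle ,
\end{equation}
with all terms evaluated on $s=h$, where
\begin{gather*}
W=e^{2s}-1+2(e^{2s}u_z-v_\theta)+\cQ(u)-\cQ(v),\\
J_-=u_s-h_\theta u_\theta-e^{2s}h_z(1+u_z),\qquad J_+=v_s-h_\theta(1+v_\theta)-e^{2s}h_zv_z .
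\end{gather*}
At $(u_h,v_h)$ the normal fluxes $J_\pm$ vanish and $W=\cP_\infty(h,0,0)$. Hence $E'(h)\dot h=\langle\cP_\infty\dot h\rangle$. Since $\Pi\cP_\infty=0$ at $w=w_\infty$, the function $\mathcal G(X,Y)=E\big(X\phi_1+Y\phi_2+w_\infty(X,Y,0)\big)$ satisfies
\begin{equation}\label{eq:grad}
\partial_X\mathcal G=XP_\infty(\Sigma,\Delta,0),\qquad\partial_Y\mathcal G=YQ_\infty(\Sigma,\Delta,0).
\end{equation}

To state the expansion of $\mathcal G$, put $\nu=\lambda(\alpha^2-\beta^2)$, $\alpha_2=1/\rho_2(2k)$, $\beta_2=1/\kappa_2(2k)$ and
\begin{equation}\label{eq:consts}
\begin{aligned}
M_1&=(\beta-\lambda)\big(\beta+\tfrac13\big),\qquad M_2=(1-\beta)(1+\lambda\beta),\qquad C_0=-\tfrac1{16}(2\beta-\lambda+\nu)^2,\\
C_1&=\frac{\big[\frac14(2+2\beta-3\lambda+\nu)+2\lambda(\alpha-\beta)\alpha_2-2\beta(1+\lambda)\beta_2\big]^2}{2(4\lambda\alpha_2+4\beta_2-1)}\\
&\qquad-\tfrac12\lambda(\alpha-\beta)^2\alpha_2-\tfrac12\beta^2(1+\lambda)^2\beta_2,\\
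C_2&=\frac12\Big(1-\beta-\frac{\lambda+\nu}2\Big)^2-\beta^2,\qquad
C_3=\frac{\beta(3\lambda+\nu)}2+\frac{(3\lambda+\nu)^2}{8\rho_1(2k)}-\frac{\beta^2}2 .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:quartic}
The Taylor expansion of $\mathcal G$ to fourth order is $\frac{c_0}4\Sigma^2+\frac{c_1}{16}\Delta^2$, where
\begin{equation}\label{eq:c01}
c_0=\tfrac38(M_1+M_2)+C_0+C_1,\qquad c_1=\tfrac34M_1-\tfrac54M_2-2C_1+C_2+C_3 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to a finite computation.} Consider triples $\xi=(h,u,v)$ in which $h$ is a trigonometric polynomial and $u,v$ are finite sums of separated harmonic functions, of finite energy in $U_-$ and $U_+$ respectively. These functions extend across $s=0$, and
\[
\cL(\xi)=\Big\langle\int_{-\infty}^0\cQ(u)\,ds+\int_0^\infty\cQ(v)\,ds+\int_0^hW\,ds\Big\rangle .
\]
Expanding the last integral in $h$, the terms of degree 2, 3 and 4 in $\xi$ are
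\begin{align*}
\cL_2&=\big\langle uu_s-vv_s+h^2+2h(u_z-v_\theta)\big\rangle,\\
\cL_3&=\big\langle\tfrac23h^3+h^2\partial_s(e^{2s}u_z-v_\theta)+h\,(\cQ(u)-\cQ(v))\big\rangle,\\
\cL_4&=\big\langle\tfrac13h^4+\tfrac13h^3\partial_s^2(e^{2s}u_z-v_\theta)+\tfrac12h^2\partial_s(\cQ(u)-\cQ(v))\big\rangle,
\end{align*}
all evaluated at $s=0$. Let $h_1=X\phi_1+Y\phi_2$. Below we find $\xi_1=(h_1,u_1,v_1)$ and $\xi_2=(h_2,u_2,v_2)$, with $h_2\in\mathcal W$, such that
\begin{equation}\label{eq:orders}
\cL_2'(\xi_1)=0,\qquad\cL_2'(\xi_2)+\cL_3'(\xi_1)=0 .
\end{equation}

Set $\xi=(h,u,v)=\delta\xi_1+\delta^2\xi_2$. Then $\cL'(\xi)\dot\xi=O(\delta^3)$ for each fixed $\dot\xi$. Comparing powers of $\delta$ in Eq.~\ref{eq:var} shows that $W$ and $J_\pm$ are $O(\delta^3)$ on $s=h$, with all derivatives. By the estimates for the Neumann problem, $u-u_h$ and $v-v_h$ are $O(\delta^3)$ in energy and, up to constants, in $H^{\sigma+1}$ near $S_h$. Consequently
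\[
\cP_\infty(h,0,0)=O(\delta^3),\qquad E(h)=\cL(\xi)+O(\delta^6).
\]
The first estimate gives $w_\infty(\delta X,\delta Y,0)=\delta^2h_2+O(\delta^3)$, and then $\mathcal G(\delta X,\delta Y)=E(h)+O(\delta^6)$. Finally $\cL_2(\xi_1)=0$ by Eq.~\ref{eq:orders}, and $\cL_3(\xi_1)=0$ because $\xi_1$ changes sign under $\theta\mapsto\theta+\pi$. Hence
\begin{equation}\label{eq:G4}
\mathcal G(\delta X,\delta Y)=\delta^4\big[\cL_4(\xi_1)+\cL_2(\xi_2)+\cL_3'(\xi_1)\xi_2\big]+O(\delta^5).
\end{equation}

\emph{Step 2: first order.} For the rest of the proof we write $h$ for $h_1$, in the form
\[
h=a_+\cos(\theta+kz)+a_-\cos(\theta-kz),\qquad a_\pm=\tfrac12(X\mp Y).
\]
Thus $h_{\theta\theta}=-h$ and $h_{zz}=-\lambda h$. The first condition in Eq.~\ref{eq:orders} is the linearized problem. It is solved by
\[
u_1=f\,h_z,\quad v_1=g\,h_\theta,\qquad f=\frac{I_1(kr)}{kI_1'(k)},\quad g=\frac{K_1(kr)}{kK_1'(k)} .
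\]
At $s=0$ we have $f=\alpha$, $g=-\beta$, $f_s=g_s=1$, $f_{ss}=(1+\lambda)\alpha$ and $g_{ss}=-(1+\lambda)\beta$. Also
\begin{align*}
e^{2s}u_{1z}-v_{1\theta}&=(g-\lambda e^{2s}f)\,h,\\
\cQ(u_1)-\cQ(v_1)&=f_s^2h_z^2-g_s^2h_\theta^2+(\lambda^2e^{2s}f^2-g^2)h^2+(f^2-e^{2s}g^2)h_{\theta z}^2 .
\end{align*}
Using $\lambda\alpha+\beta=1$, we find at $s=0$
\begin{align*}
1+\partial_s^2(g-\lambda e^{2s}f)&=-\lambda(4\alpha+5),\\
\tfrac12\partial_s\big(\cQ(u_1)-\cQ(v_1)\big)&=(1+\lambda)(\alpha h_z^2+\beta h_\theta^2)+\big(\lambda^2(\alpha^2+\alpha)+\beta\big)h^2\\
&\qquad+(\alpha+\beta-\beta^2)h_{\theta z}^2 .
\end{align*}
Integration by parts gives $\langle h^2h_\theta^2\rangle=\frac13\langle h^4\rangle$ and $\langle h^2h_z^2\rangle=\frac\lambda3\langle h^4\rangle$. Collecting terms,
\begin{equation}\label{eq:L4}
\cL_4(\xi_1)=M_1\langle h^4\rangle+M_2\,\lambda^{-1}\langle h^2h_{\theta z}^2\rangle ,
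\end{equation}
where
\[
\langle h^4\rangle=\tfrac38(a_+^2+a_-^2)^2+\tfrac34a_+^2a_-^2,\qquad
\lambda^{-1}\langle h^2h_{\theta z}^2\rangle=\tfrac38(a_+^2+a_-^2)^2-\tfrac54a_+^2a_-^2 .
\]

\emph{Step 3: second order.} In $\cL_3'(\xi_1)\xi_2$, the terms containing $u_{2s}$ and $v_{2s}$ cancel after an integration by parts. What is left is
\[
\cL_3'(\xi_1)\xi_2=\big\langle\Gamma h_2+2\beta h^2(u_{2z}-v_{2\theta})+2hh_{\theta z}(\alpha u_{2\theta}+\beta v_{2z})\big\rangle,
\]
with
\[
\Gamma=(1+2\beta-2\lambda)h^2+h_z^2-h_\theta^2+(\alpha^2-\beta^2)h_{\theta z}^2 .
\]
The second condition in Eq.~\ref{eq:orders} says that $\xi_2$ is a critical point of $\cL_2(\xi_2)+\cL_3'(\xi_1)\xi_2$. This problem decouples into Fourier modes.

The constant mode $h_2=H$ contributes $H^2+\langle\Gamma\rangle H$, with $\langle\Gamma\rangle=\frac12(2\beta-\lambda+\nu)(a_+^2+a_-^2)$. Its critical value is $C_0(a_+^2+a_-^2)^2$.

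For a non-constant mode $\psi=m\theta+qz$, let $(H\cos\psi,U\sin\psi,V\sin\psi)$ be the values of $\xi_2$ on $s=0$. The components of opposite parity are not forced, and we take them to be zero. The mode contributes
\[
\tfrac12\big(H^2+\rho_mU^2+\kappa_mV^2\big)+qHU-mHV+t_1H+t_2U-t_3V ,
\]
where, with $[\cdot]$ denoting the coefficient of $\cos\psi$,
\[
t_1=\tfrac12[\Gamma],\qquad t_2=\beta q[h^2]+\alpha m[hh_{\theta z}],\qquad t_3=\beta m[h^2]-\beta q[hh_{\theta z}] .
\]
Eliminating $U$ and $V$, and then $H$, gives the critical value
\begin{equation}\label{eq:crit}
\frac12\left(\frac{(t_1-qt_2/\rho_m-mt_3/\kappa_m)^2}{D(m,q)}-\frac{t_2^2}{\rho_m}-\frac{t_3^2}{\kappa_m}\right).
\end{equation}
Only four non-constant modes are forced, and $D\neq0$ for each of them by Lemma~\ref{lem:symbol}. Their coefficients are the entries below, multiplied by the factor in the first row.
\[
\renewcommand{\arraystretch}{1.25}
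\begin{array}{c|ccc}
(m,q)&(2,\pm2k)&(2,0)&(0,2k)\\\hline
\text{factor}&a_\pm^2&a_+a_-&a_+a_-\\\hline
{[h^2]}&1/2&1&1\\
{[h_\theta^2]}&-1/2&-1&1\\
{[h_z^2]}&-\lambda/2&\lambda&-\lambda\\
{[h_{\theta z}^2]}&\lambda/2&-\lambda&-\lambda\\
{[hh_{\theta z}]}&\mp k/2&0&0\\\hline
t_1&\frac14(2+2\beta-3\lambda+\nu)&1+\beta-\frac12(\lambda+\nu)&\beta-\frac12(3\lambda+\nu)\\
t_2&\pm k(\beta-\alpha)&0&2k\beta\\
t_3&\beta(1+\lambda)&2\beta&0
\end{array}
\]
We have $D(2,2k)=4\lambda\alpha_2+4\beta_2-1$, $D(2,0)=1$ and $D(0,2k)=4\lambda/\rho_0(2k)-1=\rho_1(2k)$. For the three columns, Eq.~\ref{eq:crit} then gives $C_1a_\pm^4$, $C_2a_+^2a_-^2$ and $C_3a_+^2a_-^2$.

Adding all the critical values to Eq.~\ref{eq:L4}, the bracket in Eq.~\ref{eq:G4} becomes $c_0(a_+^2+a_-^2)^2+c_1a_+^2a_-^2$. The lemma follows, since $a_+^2+a_-^2=\Sigma/2$ and $a_+a_-=\Delta/4$.
\end{proof}

\subsubsection{Proof: the secondary branch}\label{subsec:branch}

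By Eqs.~\ref{eq:tau} and \ref{eq:grad} and Lemma~\ref{lem:quartic}, up to terms of second order in $(\Sigma,\Delta,\tau)$,
\[
P_\infty=c_0\Sigma+\tfrac14c_1\Delta-\tfrac12c_2\tau,\qquad Q_\infty=c_0\Sigma-\tfrac14c_1\Delta-\tfrac12c_2\tau .
\]
We show in Sec.~\ref{sec:num} that
\begin{equation}\label{eq:signs}
c_0>0,\qquad c_1<0,\qquad c_2>0 .
\end{equation}
In particular, the Jacobian of $(P_\infty,Q_\infty)$ with respect to $(\Delta,\tau)$ is invertible. As in Sec.~\ref{subsec:LS}, the system $P_N=Q_N=0$ has, for large $N$, a solution $(\Delta_N(\Sigma),\tau_N(\Sigma))$. It is holomorphic on a fixed disc, real for real $\Sigma$, and converges uniformly as $N\to\infty$. The limit satisfies
\[
\Delta_\infty=O(\Sigma^2),\qquad\tau_\infty=\frac{2c_0}{c_2}\Sigma+O(\Sigma^2).
\]

Choose $\Sigma_0>0$ small and then $N$ large. On $[0,\Sigma_0]$ we then have $|\Delta_N'|\le1/2$ and $\tau_N'>0$, and moreover $|\Delta_N(\Sigma_0)|\le\frac35\Sigma_0$. The function $\Sigma-|\Delta_N(\Sigma)|$ is strictly increasing, non-positive at $0$ and positive at $\Sigma_0$. Let $\Sigma_*\in[0,\Sigma_0)$ be its zero. For $\Sigma\in[\Sigma_*,\Sigma_0]$ put
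\begin{equation}\label{eq:branch}
X=\sqrt{\frac{\Sigma+\Delta_N(\Sigma)}2},\qquad Y=\sqrt{\frac{\Sigma-\Delta_N(\Sigma)}2},\qquad\tau=\tau_N(\Sigma).
\end{equation}
This is a continuous branch of real solutions of Eq.~\ref{eq:reduced}, hence of $\cP_N=0$. By Lemma~\ref{lem:fb}, all of them satisfy (i). The product $XY$ is zero at $\Sigma_*$, positive on $(\Sigma_*,\Sigma_0]$, and at least $\frac25\Sigma_0$ at $\Sigma_0$.

From now on, $o(1)$ denotes a quantity that can be made as small as we wish, uniformly along the branch, by taking $\Sigma_0$ small and then $N$ large. The quantities $X,Y,\tau,b$ and $|h|_{H^{\sigma+1/2}}$ are $o(1)$. Thus $\B_-=\e_z+o(1)$ inside $S$, and on $S$
\begin{equation}\label{eq:near}
\B_+=\e_\theta+o(1),\qquad\j=\e_z+\e_\theta+o(1).
\end{equation}
This gives the bounds on $h$ and $|\B_-|$ in the theorem, and shows that $\j$ does not vanish.

\subsubsection{Proof: rotational transform}\label{subsec:iota}

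On $\overline{U_-}$, the vector field $A_{N,h}\omega_-$ is parallel to the pulled-back magnetic field. It is divergence-free in the coordinates $(x,y,z)$, tangent to $r=1$, and close to $\partial_z$. Let $\varpi>0$ be its $z$-component. Dividing by $\varpi$, the field lines solve an equation
\[
\frac{d(x,y)}{dz}=\mathcal V(x,y,z)
\]
on the closed unit disc. Let $T$ be its flow map from $z=0$ to $z=\ell$. It preserves the area form $\varpi(x,y,0)\,dx\,dy$.

\begin{lemma}\label{lem:return}
Along the branch, $T=\mathrm{id}+XY\,Z$, with $Z=\Omega(r)\partial_\theta+o(1)$ in $C^{\sigma-5}$ on the closed disc. Here
\[
\Omega(r)=\pi\Big[\big(\partial_r(f/r)\big)^2+k^2(f/r)^2\Big],\qquad f=\frac{I_1(kr)}{kI_1'(k)} .
\]
The function $\Omega$ is positive and analytic in $r^2$, and $\Omega'>0$ for $r>0$.
\end{lemma}
\begin{proof}
We define $T$ for all small real $(X,Y,\tau)$, using $h=X\phi_1+Y\phi_2+w_N(X,Y,\tau)$. Since $H^\sigma\subset C^{\sigma-2}$, the map $T$ is of class $C^{\sigma-3}$ jointly in the point and in $(X,Y,\tau)$, and it converges in that topology as $N\to\infty$.

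If $Y=0$, then $h$ is even in $z$ by equivariance. If $X=0$, then $h$ is even about $z=\ell/4$. In both cases $\mathcal V$ is odd in $z$ about some $z_0$, so every solution is even about $z_0$. It takes the same value at $z_0\pm\ell/2$ and is therefore $\ell$-periodic. Hence $T=\mathrm{id}$ whenever $XY=0$, for every $N$. It follows that $T=\mathrm{id}+XY\,Z$ with
\[
Z=\int_0^1\!\!\int_0^1(\partial_X\partial_YT)(tX,t'Y,\tau)\,dt\,dt'=Z_0+o(1)\quad\text{in }C^{\sigma-5},
\]
where $Z_0$ is the value of $\partial_X\partial_YT$ at $N=\infty$ and $X=Y=\tau=0$.

To compute $Z_0$, take $N=\infty$, $\tau=0$ and $X=Y=\delta$. Conjugation by $\Psi_h=\mathrm{id}+O(\delta)$ does not affect the term $\delta^2Z_0$, so we may use physical coordinates, with $0<r<1$. Let $\psi=\theta-kz$. By the proof of Lemma~\ref{lem:quartic}, $\B_-=\nabla(z+u)$ with
\[
u=\delta kf\sin\psi+\delta^2f_2(r)\sin2\psi+O(\delta^3)
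\]
for some function $f_2$. The field lines obey $dr/dz=u_r/(1+u_z)$ and $d\theta/dz=r^{-2}u_\theta/(1+u_z)$. Up to additive constants, their first-order displacements are
\[
r_1=f_r\cos\psi,\qquad\theta_1=-r^{-2}f\sin\psi .
\]
At second order, the additive constants and $f_2$ contribute only terms of zero mean in $z$. The other terms of $dr_2/dz$ are multiples of $\sin\psi\cos\psi$ and also have zero mean. The other terms of $d\theta_2/dz$ are
\[
kf_r\,(r^{-2}f)_r\cos^2\psi+kr^{-4}f^2\sin^2\psi+k^3r^{-2}f^2\cos^2\psi ,
\]
and their integral over one period is $\Omega(r)$. Thus $Z_0=\Omega(r)\partial_\theta$. The properties of $\Omega$ hold because $f/r$ is a power series in $r^2$ with positive coefficients.
\end{proof}

On the boundary circle, $T$ advances the angle by $XY(\Omega(1)+o(1))$. One toroidal turn consists of $N$ periods, so the rotational transform on $S$ is
\begin{equation}\label{eq:iota}
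\iota(\Sigma)=\frac{N}{2\pi}\,XY\,\big(\Omega(1)+o(1)\big).
\end{equation}
The rotation number depends continuously on the circle map, so $\iota(\Sigma)$ is continuous. It is zero at $\Sigma_*$, and at $\Sigma_0$ it is at least $cN$, with $c=\Sigma_0\Omega(1)/(10\pi)$. Every value in $(0,cN]$ is therefore attained at some $\Sigma\in(\Sigma_*,\Sigma_0]$. Replacing $Y$ by $-Y$ reflects the solution and reverses $\iota$, with the same $B_v$. This proves (iii).

\subsubsection{Proof: flux surfaces}\label{subsec:kam}

We use the KAM theorem for twist maps, with its measure estimate, in the following form \cite{Lazutkin,Poschel,Shang}.

\begin{quote}
There is an integer $m_0$ with the following property. Let $\Omega_0$ be real-analytic with $\Omega_0'\neq0$ on a compact interval $\mathcal I$, and let $\eta'>0$. Consider an exact area-preserving map that is sufficiently $C^{m_0}$-close to $(I,\theta)\mapsto(I,\theta+\Omega_0(I))$ on $\mathcal I\times\R/2\pi\mathbb Z$. Then, outside a set of measure $\eta'$, this annulus is covered by invariant circles. They are graphs over $\theta$, and on each of them the map is conjugate to an irrational rotation.
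\end{quote}

We fix $\sigma=m_0+8$. The twist of $T$ is small, so we apply the theorem to an iterate. Let $XY>0$ and $n=\lfloor1/(XY)\rfloor$. By Lemma~\ref{lem:return}, $T^n$ consists of $n$ steps of Euler's method, with step $XY=o(1)$, for the vector field $Z$. The discrete Gronwall inequality, applied to the scheme and to its derivatives, gives
\[
T^n=\exp\big(\Omega(r)\partial_\theta\big)+o(1)\quad\text{in }C^{\sigma-6}.
\]

On an annulus $\eta'\le r\le1-\eta'$, use the variable $I=\int_0^r\varpi(r',\theta,0)\,r'dr'=r^2/2+o(1)$. The invariant area form becomes $dI\wedge d\theta$. The map $T^n$ is exact, because it preserves area on the whole disc. Since $\Omega'>0$, the KAM theorem applies. It gives circles, invariant under $T^n$, that cover the disc up to a set of measure $O(\eta')$.

Let $\mathcal C$ be one of these circles. Both $\mathcal C$ and $T\mathcal C$ are minimal sets of $T^n$. They surround the origin, because $T$ is close to the identity, and they enclose the same area. They must therefore intersect, and minimal sets that intersect are equal. So $\mathcal C$ is invariant under $T$. By minimality again, distinct circles are disjoint.

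The field lines through these circles form nested invariant tori. Over one period, the flow and $\Psi_h$ are $C^1$-close to the identity, and the volume element is $(1+o(1))\,dx\,dy\,dz$. The tori thus fill a fraction $1-O(\eta')$ of the volume. Taking $\eta'$ small proves (iv).

\subsubsection{Proof: analyticity and remaining properties}\label{subsec:end}

\emph{Analyticity.} We follow the approach of \cite{KNS} and use Morrey's theorem \cite{Morrey}: a $C^{2,a}$ solution of an analytic second-order elliptic system, with analytic first-order boundary conditions satisfying the complementing condition, is analytic up to a flat boundary.

Near a point of $S$, take Cartesian coordinates $(\xi,t)\in\R^2\times\R$ in which the outside is $\{t>\zeta(\xi)\}$, with $\zeta(0)=0$ and $\nabla\zeta(0)=0$. Write $\B_\pm=\nabla\varphi_\pm$. Extend $\zeta$ harmonically to a half-ball in $\{t>0\}$, fix $K>|\zeta_t(0)|$, and set
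\[
\Phi_\pm(\xi,t)=\varphi_\pm\big(\xi,\zeta(\xi,t)\pm Kt\big),\qquad t\ge0 .
\]
The triple $(\Phi_+,\Phi_-,\zeta)$ is of class $C^3$ near the origin. It solves an analytic second-order system, with the three boundary conditions of Eq.~\ref{eq:fb}.

At the origin $\nabla_\xi\zeta=0$, and $\partial_t\Phi_\pm=0$ by tangency. Put $d_\pm=\zeta_t(0)\pm K$. The principal part of the linearized system at the origin is then diagonal, with entries $\nabla_\xi^2+d_\pm^{-2}\partial_t^2$ and $\nabla_\xi^2+\partial_t^2$. The principal boundary conditions are
\[
d_\pm^{-1}\partial_t\dot\Phi_\pm=\B_\pm\cdot\nabla_\xi\dot\zeta,\qquad
\B_+\cdot\nabla_\xi\dot\Phi_+=\B_-\cdot\nabla_\xi\dot\Phi_- .
\]
For a decaying solution proportional to $e^{ip\cdot\xi}$, with $p\neq0$, the first two give $\dot\Phi_\pm=\mp i|p|^{-1}(\B_\pm\cdot p)\,\dot\zeta$ on $t=0$. The third becomes
\[
\big[(\B_+\cdot p)^2+(\B_-\cdot p)^2\big]\dot\zeta=0 .
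\]
The bracket is positive, since $\B_+$ and $\B_-$ are close to $\e_\theta$ and $\e_z$. The complementing condition therefore holds, and $S$ and $\j$ are analytic.

\emph{Symmetry.} The discrete symmetries in (ii) hold by construction. A torus invariant under a one-parameter group of isometries is a surface of revolution, and its axis is unique. That axis is preserved by the rotation of angle $2\pi/N$, so for $N\ge3$ it is the vertical axis. Then $h$ would not depend on $z$, which contradicts $XY\ne0$. This proves (ii).

\emph{Vertical field.} Since $\F=0$, we have $\L(\j)=-B_v\,\j\times\e_3$. Using $\e_3\times\x=-(R+x)\e_z$ and Eq.~\ref{eq:near}, the virial identity \ref{eq:virial} becomes
\[
\frac12\int_{\R^3}|\BS(\j)|^2=B_v\int_S(R+x)\,\j\cdot\e_z\,dS=4\pi^2R^2B_v\,(1+o(1)).
\]
On the left, the region $r<2$ contributes $O(R)$. For $r>2$ we have $\BS(\j)=e^\tau(\gamma_N+dv_+)$, and the energy of $v_+$ over the $N$ periods is $O(R)$ by Lemma~\ref{lem:neumann}. The classical expression for the inductance of a thin ring gives
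\[
\int_{r>2}|\gamma_N|^2=4\pi^2R\log R\,(1+o(1)).
\]
Indeed, $r|\gamma_N|\to1$ as $r/R\to0$, and by scaling the region $r>\epsilon R$ contributes $O(R)$ for each fixed $\epsilon>0$. Hence $B_v=(1+o(1))\log R/(2R)$, which is (v).

\emph{Closed current lines.} The restriction of $\B_+-\B_-$ to $S$ is a closed, nowhere vanishing 1-form whose kernel is spanned by $\j$. Its poloidal period is $2\pi e^\tau$ and its toroidal period is $-2\pi R$. If $e^\tau/R$ is rational, a multiple of this form is the differential of a submersion from $S$ onto a circle. The lines of $\j$ are the components of its fibers, so they are closed. Since $\tau_N'>0$, this happens for a dense set of $\Sigma$, and by continuity of $\iota(\Sigma)$ for a dense set of $\iota$.

Given $\eta$, we choose $\Sigma_0$ and then $N_0$ so that all the $o(1)$ terms are small enough. The proof of Theorem~\ref{th:main} is complete, subject to the evaluations of Sec.~\ref{sec:num}. \qed

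\section{Two consequences}\label{sec:cons}

The load required by the virial theorem has not disappeared. It has been moved to the coils that produce $B_v$, which can be simple and far from the plasma.

\begin{corollary}
Surround a solution of Theorem~\ref{th:main} by the sphere $|\x|=2R$, carrying the current $\frac32B_v\,\e_3\times\n$, and apply no other field. The field inside the sphere is unchanged, and the Laplace force on $S$ is zero. On the sphere, the peak force is $O\big((\log R)^2/R^2\big)$ and the surface-integral of its norm is $O\big((\log R)^2\big)$.
\end{corollary}
\begin{proof}
This current produces exactly $B_v\e_3$ inside the sphere, and a dipole field of size $O(B_v)$ outside. The field $\BS(\j)$ is harmonic in the ball of radius $R/2$ around any point of the sphere, and its squared $L^2$ norm is $O(R\log R)$. By the mean value property it is $O(\sqrt{\log R}/R)$ on the sphere. The force per unit surface is therefore $O(B_v^2)$.
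\end{proof}

For comparison, a toroidal solenoid with the same size and field has a force close to $1/2$ at every point, and an integrated force close to $2\pi^2R$.

The second consequence comes from the analogy between magnetostatics and steady flows.

\begin{corollary}
For any solution of Theorem~\ref{th:main}, $\mathbf u(t,\x)=\BS(\j)(\x+tB_v\e_3)$ is a finite-energy weak solution of the incompressible Euler equations in $\R^3$, with continuous pressure. Its vorticity is a vortex sheet on an analytic torus with no continuous symmetry, which translates rigidly with velocity $-B_v\e_3$.
\end{corollary}
\begin{proof}
With $\F=0$, Eq.~\ref{eq:stress} is the steady Euler equation for the velocity $\B$ and the pressure $-\frac12|\B|^2$. This pressure is continuous by Eq.~\ref{eq:fb}. It remains to apply a Galilean transformation.
\end{proof}

\section{Evaluation of the constants}\label{sec:num}

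\subsection{Setup}

We have to check the existence of $k$ and the signs in Eq.~\ref{eq:signs}. Let $t=q^2/4$, let $\gamma_E$ be Euler's constant, and let $H_n=1+\dots+1/n$. We use the series
\begin{gather*}
I_0=\sum_{n\ge0}\frac{t^n}{n!^2},\qquad qI_1=2\sum_{n\ge1}\frac{n\,t^n}{n!^2},\\
K_0=-\Big(\log\frac q2+\gamma_E\Big)I_0+\sum_{n\ge1}\frac{H_n\,t^n}{n!^2}.
\end{gather*}
For $q\le0.91$, the terms with $n\ge7$ contribute less than $10^{-10}$ to each sum. The Wronskian identity and the recurrence relations give
\begin{gather*}
\rho_0=\frac{qI_1}{I_0},\qquad\kappa_0=\frac1{I_0K_0}-\rho_0,\\
\rho_{m+1}=\frac{q^2}{\rho_m-m}-(m+1),\qquad\kappa_{m+1}=\frac{q^2}{\kappa_m+m}+(m+1).
\end{gather*}
This yields the following values, each correct to one unit of the last digit.
\begin{center}
\begin{tabular}{c|ccccc}
$q$&$\rho_1(q)$&$\kappa_1(q)$&$\rho_1(2q)$&$\rho_2(2q)$&$\kappa_2(2q)$\\\hline
0.4540&1.051092&1.243980&1.19938&2.13511&2.31488\\
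0.4542&1.051137&1.244130&1.19955&2.13523&2.31511
\end{tabular}
\end{center}

\subsection{Results}

From the table, $D(1,0.4540)<-2\cdot10^{-5}$ and $D(1,0.4542)>2\cdot10^{-5}$. So $D(1,\cdot)$ has a zero in this interval. By Eq.~\ref{eq:dirichlet}, all the tabulated functions increase with $q$. At any zero $k$ in the interval we therefore have, with errors of at most $10^{-4}$,
\[
\lambda=0.2062,\quad\alpha=0.9514,\quad\beta=0.8038,\quad\alpha_2=0.4683,\quad\beta_2=0.4320,
\]
and $|\rho_1(2k)-1.1995|\le2\cdot10^{-4}$.

The Riccati equations $q\rho_1'=1+q^2-\rho_1^2$ and $q\kappa_1'=\kappa_1^2-1-q^2$ give
\[
c_2=2\lambda\alpha+\lambda-1+(1+\lambda)(\beta^2-\lambda\alpha^2)\in(0.15,\,0.16).
\]
The derivative is thus positive at every zero in the interval, so the zero is unique.

Substituting in Eq.~\ref{eq:consts} gives the values below, with errors of at most $4\cdot10^{-4}$.
\begin{center}
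\begin{tabular}{cccccc}
$M_1$&$M_2$&$C_0$&$C_1$&$C_2$&$C_3$\\\hline
$0.6796$&$0.2287$&$-0.1323$&$-0.2030$&$-0.6439$&$-0.0059$
\end{tabular}
\end{center}
By Eq.~\ref{eq:c01},
\[
0.004<c_0<0.007,\qquad-0.023<c_1<-0.017 .
\]
This proves Eq.~\ref{eq:signs}.

\begin{remark}
These numbers describe the solutions to leading order. The aspect ratio per field period is $1/k\approx2.20$, and by Eq.~\ref{eq:near} the current runs at $45^\circ$ to the toroidal direction. The center of the cross-section is displaced by $(X\cos kz,\,Y\sin kz)$. Since $\Omega(1)=\pi\big((1-\alpha)^2+\lambda\alpha^2\big)$, Eq.~\ref{eq:iota} reads $\iota\approx0.0945\,NXY$.
\end{remark}

\section{Summary, conclusions and future work}

We have shown that the Laplace force of \cite{RV} can be exactly zero on the whole winding surface of a stellarator of large aspect ratio, placed in a weak uniform field. Some external field is necessary, by the virial identity, but it need not have any three-dimensional structure. The rotational transform is generated by the force-free sheet itself. Its boundary value can be prescribed, and flux surfaces fill nearly all of the volume.

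Several questions remain open. The threshold $N_0$ is not explicit. The leading-order relation would give an aspect ratio of about 11 for $N=5$, but the theorem makes no claim about such values, and a numerical continuation of the branch would be informative. The confining field is determined by the construction, and we do not know which target fields can be approached by force-free sheets in a simple applied field. Finally, we have treated a vacuum field and an infinitely thin winding. Plasma pressure, finite thickness and the replacement of the sheet by finitely many closed coils are the next effects to include.

\end{document}
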